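\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{claim}[thm]{Claim}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\operatorname{\mathbf E}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\cO}{\mathcal O}
\newcommand{\cK}{\mathcal K}
\newcommand{\opp}{\bm b_{-i}(\cdot)}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Reg}{Reg}

\title{Learning Utilities and Equilibria in Non-Truthful Auctions\\ with Correlated Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
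A bidder in a first price or all pay auction evaluates a bid against her belief about the other bidders' values. For $n$ independent values, Fu and Lin (2020) showed that $\tilde O(n/\eps^2)$ samples determine these interim utilities for all monotone strategies at once, and they asked what is possible under correlation. We extend their theorem to correlated priors. Let $\Delta$ bound the distance, in total variation, that a bidder's belief travels as her own value sweeps its range; independence is the case $\Delta=0$. We show that the sample complexity is
\[
\tilde\Theta\left(\frac{(1+\Delta)\,n}{\eps^2}+\frac{\Delta}{\eps^3}\right).
\]
The error is averaged over the bidder's own value, which correlation makes unavoidable. Our upper and lower bounds differ by a factor $O(\sqrt{\log(1/\eps)})$. For affiliated priors and $K$ candidate bids, no bound on $\Delta$ is needed, and the sample complexity is $\Theta(Kn/\eps^2+K/\eps^3)$. In both settings the samples also identify the monotone profiles that are approximate ex ante equilibria.
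\end{abstract}

\section{Introduction}

An auction that is not truthful leaves each participant with a forecasting problem. To choose a bid she must know how often it wins, and this depends on how the others bid and on what their values are likely to be. The same forecast is needed by a platform that bids on her behalf, and by a seller who wants to know whether a strategy profile is stable. The quantity to be forecast is the \emph{interim utility}: a bidder's expected payoff given her own value.

\citet{FL20} asked how many samples from the prior are needed to estimate interim utilities simultaneously for all monotone strategy profiles. Their main theorem concerns first price and all pay auctions with $n$ \emph{independent} values in $[0,1]$. It gives accuracy $\eps$ with probability $1-\delta$ from
\[
O\left(\frac1{\eps^2}\left[n\log n\log\frac1\eps+\log\frac n\delta\right]\right)
\]
samples, and they prove a lower bound of $\Omega(n/\eps^2)$.

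Independence matters because it gives every type of a bidder the same belief about her opponents. Values for a house or an ad impression tend to move together. Each type then has its own belief, and a continuously distributed type never appears twice in the data. Fu and Lin left open whether a useful range of correlated priors remains learnable.

We answer this question. The \emph{belief length} of a prior is the length, in total variation distance, of the curve traced by a bidder's belief as her own value increases. It is zero exactly for product distributions. It is bounded, whatever the number of bidders and the size of the type spaces, in common models with a hidden market state or with pairwise interactions (Proposition~\ref{prop:examples}). Throughout, let
\[
\ell=\ln\left(2+\frac{\min\{1,\Delta\}}{\eps}\right).
\]
Our main result (Theorem~\ref{thm:main}) is that, for every prior of belief length at most $\Delta$,
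\begin{equation}\label{eq:main}
O\left(\frac{(1+\Delta)\,n\,\ell^2}{\eps^2}+\frac{\Delta}{\eps^3}+\frac{\ln(1/\delta)}{\eps^2}\right)
\end{equation}
samples suffice to learn the utilities of all bids against all monotone profiles. For bounded $\Delta$, the rate $\tilde O(n/\eps^2)$ thus survives correlation, up to an additive term that does not involve~$n$.

\paragraph{Sampling from Correlated Distributions.}
Samples say nothing about the belief of a type that is too rare to be observed. We therefore average the error over the bidder's own value, while keeping the worst case over her bid and over the opponents' strategies. At $\Delta=0$ the averaging disappears: we recover the estimator and the full guarantee of Fu and Lin, with $O((n+\ln(1/\delta))/\eps^2)$ samples. That special case already follows from classical VC theory. Our contribution is the case $\Delta>0$.

\paragraph{Our Techniques.}
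The estimator sorts the samples by the bidder's value, cuts them into about $\Delta/\eps$ bins, and averages within bins. Applying a uniform convergence theorem to each bin separately costs $n\Delta/\eps^3$ samples, which is about $1/\eps$ times more than \eqref{eq:main} when $n$ is large. With our number of samples, any one bin can be badly overfitted by some strategy profile. We show that no single profile overfits many bins. The reason is that the winning regions of different bids against one profile are \emph{nested}. We bound the entropy of nested families in a VC class and then use chaining.

\paragraph{Lower Bound.}
Every algorithm needs the number of samples in \eqref{eq:main} with $\ell^{3/2}$ in place of $\ell^2$, even for affiliated priors (Theorem~\ref{thm:lower}). In particular, under correlation the factor multiplying $n/\eps^2$ must grow as $\eps\to0$. The exponent $3/2$ comes from a connection with the up-right matching problem of \citet{Shor86} and \citet{LS89}. We do not close the remaining gap of $\sqrt\ell$.

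\paragraph{Auctions with Affiliated Values.}
Affiliation \citep{MW82} is the standard model of positive dependence in auction theory. With a continuum of bids, it does not by itself make utilities learnable. With $K$ candidate bids it does, and we determine the sample complexity up to constant factors. It follows that approximate best responses to all monotone profiles can be learned under \emph{every} affiliated prior, with no smoothness assumption.

\paragraph{Additional Related Works.}
\citet{FL25} use the bound of \citet{FL20} to learn Bayes correlated equilibria, again with independent values. \citet{BSV19} estimate the gain from deviating against truthful opponents. The closest work on dependent priors that we know is by \citet{PS24}. They verify from samples that a \emph{given} strategy profile is an approximate ex ante equilibrium, using a partition of the type space into cells on which the conditional distributions are close in total variation. We share this way of controlling bias; our concern is uniformity over all profiles and the optimal rate.

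\citet{GHTZ21} study generalization under product distributions. \citet{HMS26} prove uniform laws of large numbers under weak dependence. They estimate unconditional probabilities, and beyond product distributions their bounds are at least exponential in the number of coordinates.

Binning is the classical regressogram \citep{Tukey61}. The rate $\eps^{-3}$ is familiar from estimation under monotonicity \citep{Birge87}, including the estimation of stochastically ordered conditional distributions \citep{MD20,HZG21}.

\section{Preliminaries on Auctions}\label{sec:prelim}

\paragraph{Auctions.}
One item is offered to $n\ge2$ bidders, whose value vector $\bm v\in[0,1]^n$ is drawn from a joint distribution $F$. Bids also lie in $[0,1]$; for the range $[0,H]$, replace $\eps$ by $\eps/H$ throughout. Bidder $i$ wins if no opponent bids more than she does and no opponent in a set $\pi$ bids the same. The set $\pi$ may be random, independently of values and bids. This covers uniformly random tie-breaking, fixed priorities, and withholding the item at a tie.

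A bidder with value $v$ who bids $b$ and wins with probability $x$ has utility $(v-b)x$ in the \emph{first price auction} and $vx-b$ in the \emph{all pay auction}. All results hold for both formats.

\paragraph{Strategies and Equilibrium.}
A strategy $b_i(\cdot)$ maps values to bids, and is \emph{monotone} if it is nondecreasing. The \emph{belief} $F^v_{-i}$ is the conditional law of $\bm v_{-i}$ given $v_i=v$. We fix a version of it on a set $T_i$ of values having probability one. The interim utility $u_i(v,b,\opp)$ is the expected utility of bid $b$ at value $v$, when the opponents' values follow $F^v_{-i}$ and they use the strategies $\opp$. The \emph{regret} of bidder $i$ in a profile is
\[
\Reg_i=\E_{v_i}\Big[\sup_b u_i(v_i,b,\opp)-u_i(v_i,b_i(v_i),\opp)\Big].
\]
The profile is an (ex ante) \emph{$\eps$-equilibrium} if $\Reg_i\le\eps$ for all $i$. Deviations need not be monotone.

\paragraph{Correlation.}
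A prior is \emph{affiliated} if it has a density $f$, with respect to some product measure, such that $f(\bm v\vee\bm v')f(\bm v\wedge\bm v')\ge f(\bm v)f(\bm v')$ for all $\bm v,\bm v'$.

\begin{defn}
The \emph{belief length} of $F$ is
\[
\Delta(F)=\max_i\ \sup\ \sum_{t=1}^k \TV\big(F_{-i}^{w_{t-1}},F_{-i}^{w_t}\big),
\]
where the supremum is over all finite sequences $w_0\le\dots\le w_k$ in $T_i$.
\end{defn}

\begin{prop}\label{prop:examples}
\begin{enumerate}
\item Suppose the values are independent given a hidden state in $[q]=\{1,\dots,q\}$, and for each $i$ the posterior of the state given $v_i$ is stochastically increasing in $v_i$. Then $\Delta(F)\le q-1$.
\item Suppose $F$ has density proportional to $\exp(\sum_{j<k}J_{jk}v_jv_k)$ with respect to any product distribution, where $J_{jk}=J_{kj}\in\mathbb R$. Then $\Delta(F)\le\frac14\max_i\sum_{j\ne i}|J_{ij}|$.
\item Suppose $F$ is affiliated, with density $f>0$ on $\prod_jT_j$, and each $T_j$ has a least element $\underline v_j$ and a greatest element $\overline v_j$. Then
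\[
\Delta(F)\le\frac14\max_i\ln\frac{f(\overline v_i,\overline{\bm v}_{-i})\,f(\underline v_i,\underline{\bm v}_{-i})}{f(\underline v_i,\overline{\bm v}_{-i})\,f(\overline v_i,\underline{\bm v}_{-i})},
\]
and the $i$-th term alone bounds the length for bidder $i$.
\end{enumerate}
\end{prop}
\noindent Appendix~\ref{app:prelim} contains the proof. Gaussian copulas are treated in Remark~\ref{rem:gauss}. The letters $c,C$ denote positive absolute constants that may change from line to line. We make the customary measurability conventions for suprema of empirical processes.

\section{Sample Complexity of Utility Estimation}\label{sec:main}

An algorithm receives $m$ independent samples from $F$ and returns estimates $\hat u_i(v,b,\opp)$.

\begin{defn}\label{def:learn}
An algorithm \emph{$(\eps,\delta)$-learns the utilities} for a class of priors if, for every $F$ in the class, the following holds with probability at least $1-\delta$: for every bidder $i$ and every monotone $\opp$,
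\begin{equation}\label{eq:learn}
\E_{v_i}\Big[\sup_{b\in[0,1]}\big|\hat u_i(v_i,b,\opp)-u_i(v_i,b,\opp)\big|\Big]\le\eps .
\end{equation}
\end{defn}

The expectation cannot be replaced by a maximum over $v_i$. To see this, let $v_1=1$ with a tiny probability $p$, and $v_1=3/4$ otherwise. Let $v_2\in\{0,1\}$ be a fair coin, except that it equals $1$ with probability $1/2+\theta$ when $v_1=1$. For $0\le\theta\le1/4$ this prior is affiliated and has belief length $\theta$. Against truthful bidding, type $v_1=1$ earns $\theta/2$ less from the first price bid $1/2$ than it would if $\theta$ were zero. Yet the two priors are indistinguishable when $p\ll1/m$.

\subsection{Upper Bound on Sample Complexity}

\begin{defn}\label{def:bin}
The \emph{binned estimator} $\Bin_B$ sets $s=\lfloor (m+1)/B\rfloor-1$ and keeps the first $m_0=B(s+1)-1$ samples. For bidder $i$, it gives each sample the \emph{key} $(v_i,\xi)$, with $\xi$ independent and uniform on $[0,1]$, and sorts the keys lexicographically. Every $(s+1)$-th key is a \emph{separator}. The separators cut the key space into $B$ intervals, called \emph{bins}, each separator belonging to the bin below it.

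Let $\hat P_a$ be the empirical distribution of $\bm v_{-i}$ over the $s$ non-separator samples in bin $a$, and let $\hat u_i^a$ be the interim utility computed with the belief $\hat P_a$. At value $v$ the estimator returns $\hat u_i^a$, where $a$ is the bin of $(v,\xi)$, averaged over $\xi$.
\end{defn}

The labels $\xi$ serve only to split atoms. For $B=1$ this is the empirical distribution estimator of \citet{FL20}.

\begin{thm}\label{thm:main}
Let $\Delta\ge0$, $\eps,\delta\in(0,1)$ and $B=1+\lfloor7\Delta/\eps\rfloor$. If
\[
m\ge C\left(\frac{(1+\Delta)\,n\,\ell^2}{\eps^2}+\frac{\Delta}{\eps^3}+\frac{\ln(1/\delta)}{\eps^2}\right),
\]
then $\Bin_B$ $(\eps,\delta)$-learns the utilities for all priors with $\Delta(F)\le\Delta$. When $\Delta=0$, the error is at most $\eps$ at every value.
\end{thm}

\subsubsection{Nested Sets and the Proof of Theorem~\ref{thm:main}}

We use three known facts about VC classes.

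\begin{thm}\label{thm:vc}
Let $\cO$ be a class of sets of VC dimension at most $d$, where $d\ge1$. Let $\hat P$ be the empirical distribution of $s$ independent draws from a distribution $P$, and let $\eta\in(0,1]$.
\begin{enumerate}
\item[(i)] \citep{Haussler95} The class has an $\eta$-net of size at most $(C/\eta)^d$ for the distance $P(O\sd O')$.
\item[(ii)] \citep[see][]{VW96} $\E\sup_{O}|(\hat P-P)(O)|\le C\sqrt{d/s}$.
\item[(iii)] (\citealp[Corollary~5.1]{CCK14}, together with (i))
\[
\E\sup_{P(O\sd O')\le\eta}\big|(\hat P-P)(O)-(\hat P-P)(O')\big|\le C\left(\sqrt{\frac{d\eta\ln(e/\eta)}{s}}+\frac{d\ln(e/\eta)}{s}\right).
\]
\end{enumerate}
\end{thm}

Fix such a class $\cO$. Our first lemma says that a chain of sets is cheaper to describe than its members are separately.

\begin{lemma}\label{lem:chains}
Let $\nu$ be a measure of total mass at most $\kappa$, and let $\eta>0$. The chains $A_1\subseteq\dots\subseteq A_K$ in $\cO$ can be divided into at most
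\[
\exp\Big(CdK\ln\Big(2+\frac{\kappa}{K\eta}\Big)\Big)
\]
cells, so that any two chains in one cell satisfy $\nu(A_t\sd A_t')\le\eta$ for all $t$.
\end{lemma}

The proof, in Appendix~\ref{app:chains}, is a coarse-to-fine encoding in the spirit of the entropy bound for monotone functions \citep[Theorem~2.7.5]{VW96}.

Call a tuple $\bm O=(O_1,\dots,O_B)\in\cO^B$ \emph{nested} if any two of its members are comparable under inclusion. They may appear in any order. We will use the following observation: if $A$ and $O$ are comparable, then for every set $O'$ and distribution $P$,
\begin{equation}\label{eq:nested}
P(O\sd O')\le|P(O)-P(A)|+P(A\sd O')\le|P(O)-P(O')|+2P(A\sd O').
\end{equation}

\begin{lemma}\label{lem:key}
Let $P_1,\dots,P_B$ be distributions with $P_a\le\nu$ for all $a$, where $\nu$ has total mass at most $\kappa$. Let $\hat P_a$ be the empirical distribution of $s$ draws from $P_a$, all $M=Bs$ draws being independent. Put
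\[
S=\sup_{\bm O\text{ nested}}\ \frac1B\sum_{a=1}^B\big|(\hat P_a-P_a)(O_a)\big|,
\qquad \ell_0=\ln(2+B/\kappa).
\]
Then
\[
\E S\le C\left(\ell_0\sqrt{\frac{d\kappa}{M}}+\sqrt{\frac BM}+\frac{dB\ell_0^2}{M}\right).
\]
\end{lemma}

\begin{proof}
If $B\le\kappa$, apply Theorem~\ref{thm:vc}(ii) to each $a$. So assume $B>\kappa$. Measure the distance between tuples by $\max_aP_a(O_a\sd O_a')$.

\emph{Nets.} Let $\eta\in(0,1]$ and $K=\lceil\kappa/\eta\rceil$, and split $[0,\kappa]$ into $K$ intervals of length at most $\eta$. Given a nested tuple, for each interval that contains some $\nu(O_a)$ choose one such member $O_a$. Repeating members if necessary, we get a chain $A_1\subseteq\dots\subseteq A_K$ such that every $O_a$ is within $\nu$-distance $\eta$ of some $A_t$. The \emph{signature} of the tuple consists of the cell of this chain in Lemma~\ref{lem:chains} and the $B$ integers $\lfloor P_a(O_a)/\eta\rfloor$. There are at most $e^{Cd\kappa/\eta}(1+1/\eta)^B$ signatures.

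Suppose $\bm O$ and $\bm O'$ have the same signature. Each $O_a'$ is within $\nu$-distance $\eta$ of some $A'_t$, so $P_a(A_t\sd O_a')\le\nu(A_t\sd O'_a)\le2\eta$. Since $A_t$ is comparable to $O_a$, \eqref{eq:nested} gives $P_a(O_a\sd O'_a)\le5\eta$. Hence, for every $k\ge1$, the nested tuples have a $2^{-k}$-net $\mathcal N_k$ with
\[
\ln|\mathcal N_k|\le Ch_k,\qquad h_k:=d\kappa2^k+Bk.
\]
Let $\mathcal N_0$ contain only the tuple of empty sets.

\emph{Chaining.} Let $k^*=\lceil\log_2(B/\kappa)\rceil\le C\ell_0$, and let $\bm O^k$ be a point of $\mathcal N_k$ nearest to $\bm O$. Write
\[
X(\bm O,\bm O')=\frac1B\sum_a\big|(\hat P_a-P_a)(O_a)-(\hat P_a-P_a)(O'_a)\big|.
\]
By the triangle inequality,
\[
S\le\sum_{k=1}^{k^*}\sup_{\bm O}X(\bm O^k,\bm O^{k-1})+\sup_{\bm O}X(\bm O,\bm O^{k^*}).
\]
Express the $B$ absolute values in $X$ as a maximum over $2^B$ sign vectors. The $k$-th supremum is then a maximum of at most $e^{Ch_k}$ averages. Each is an average of $M$ independent centered variables, bounded by $2$ and of variance at most $3\cdot2^{-k}$. By Bernstein's inequality and a union bound, the expectation of this maximum is at most $C(\sqrt{2^{-k}h_k/M}+h_k/M)$. As $\kappa2^{k^*}\le2B$, the sum over $k$ is at most
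\[
C\left(k^*\sqrt{\frac{d\kappa}M}+\sqrt{\frac BM}+\frac{dB+B(k^*)^2}{M}\right).
\]
For the last supremum, apply Theorem~\ref{thm:vc}(iii) to each $a$ with $\eta=2^{-k^*}\le\kappa/B$. Its expectation is at most $C(\sqrt{d\kappa\ell_0/M}+dB\ell_0/M)$. Adding the two bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a bidder $i$, write $F^v=F^v_{-i}$, and set $\alpha=\eps/7$, $\delta'=\delta/(2n)$ and $\kappa=1+\Delta$. Then $\Delta/B\le\alpha$, $B\le\kappa/\alpha$ and $\ell_0\le C\ell$. Also $m_0\ge M\ge m/2$. So $M$ exceeds a large constant times $(n\kappa\ell_0^2+B+\ln(1/\delta'))/\alpha^2$.

\emph{Step 1: the bidder's own value.} Unions of at most $B$ intervals of keys form a class of VC dimension at most $2B$. By Theorem~\ref{thm:vc}(ii) and McDiarmid's inequality, with probability at least $1-\delta'$ each such union has probability within $\alpha$ of its frequency among the $m_0$ keys. Write $\hat\E$ for the average over these keys. Integrating over level sets gives
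\begin{equation}\label{eq:keys}
|\E g-\hat\E g|\le\alpha\quad\text{for every $[0,1]$-valued $g$ that is monotone on each bin.}
\end{equation}
Each bin holds at most a $2/B$ fraction of the keys. So if $p_a$ is the probability of bin $a$, then
\begin{equation}\label{eq:weights}
\sum_ap_az_a\le\alpha+\frac2B\sum_az_a\qquad\text{for all }z\in[0,1]^B.
\end{equation}

\emph{Step 2: the opponents' values.} Condition on the separators. The non-separator samples of different bins are then independent. In bin $a$, their vectors $\bm v_{-i}$, taken in random order, are $s$ independent draws from the distribution $P_a$ obtained by averaging $F^v$ over the bin.

Let $D_a$ be the total variation diameter of the beliefs $F^v$ occurring in bin $a$. Since the bins are consecutive, $\sum_aD_a\le\Delta$. Drawing one value from each bin and using the convexity of $\TV$ also gives $\sum_{a<B}\TV(P_a,P_{a+1})\le\Delta$. Therefore the measure
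\[
\nu=P_1+\sum_{a<B}(P_{a+1}-P_a)_+
\]
satisfies $P_a\le\nu$ for all $a$ and has mass at most $\kappa$.

Let $\cO$ be the class of \emph{orthants} in $\mathbb R^{n-1}$, that is, products of downward closed subsets of $\mathbb R$. Its VC dimension is $d=n-1$. Lemma~\ref{lem:key} gives $\E S\le\alpha$, where we use $B\le\kappa/\alpha$ for its third term. One draw changes $S$ by at most $1/M$. By McDiarmid's inequality, $S\le2\alpha$ with probability at least $1-\delta'$.

\emph{Step 3: utilities.} Assume both events, and fix any monotone $\opp$ and any tie-breaking set $\pi$. The opponents' value vectors at which bid $b$ wins form an orthant $O(b)$, and $O(b)$ grows with $b$. Let $z_a$ be the supremum of $|\hat P_a(O(b))-F^v(O(b))|$ over all bids $b$ and all values $v$ occurring in bin $a$. Then
\[
z_a\le D_a+\sup_b|(\hat P_a-P_a)(O(b))|.
\]
Any choice of one bid per bin gives a nested tuple, so $\frac1B\sum_az_a\le\Delta/B+S\le3\alpha$. By \eqref{eq:weights}, $\sum_ap_az_a\le7\alpha$.

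In either format, the error in utility is at most the error in winning probability. Averaging over $\pi$, we get
\begin{equation}\label{eq:keyed}
\E_{(v,\xi)}\sup_b\big|\hat u_i^{a}(v,b,\opp)-u_i(v,b,\opp)\big|\le7\alpha=\eps,
\end{equation}
where $a$ is the bin of $(v,\xi)$. Jensen's inequality over $\xi$ gives \eqref{eq:learn}, and a union bound covers all bidders. If $\Delta=0$, there is one bin, and $z_1\le3\alpha$ bounds the error at every value.
\end{proof}

\begin{remark}\label{rem:gauss}
Suppose $\Delta\ge1$, and the length bound holds only on an interval of each bidder's values that has probability at least $1-\alpha$. The theorem then holds with error $2\eps$. Indeed, the bins disjoint from the interval have total probability at most $\alpha$. At most two further bins stick out of it, and by \eqref{eq:weights} they have total probability at most $5\alpha$. Charge an error of $1$ on these bins, and replace them in Step~2 by independent copies of a remaining bin.

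For example, let the values be strictly increasing functions of jointly Gaussian standard scores, each having multiple correlation at most $\varrho<1$ with the others. Moving one score by $t$ shifts the conditional law of the others by Mahalanobis distance at most $t\varrho/\sqrt{1-\varrho^2}$. So we may take $\Delta=O\big(1+\varrho\sqrt{\ln(2/\eps)/(1-\varrho^2)}\big)$.
\end{remark}

\subsubsection{Equilibrium Preservation}

Regret involves an expectation over the bidder's own value, which must be estimated too. Given a profile, define for each key $(v,\xi)$ in bin $a$
\[
g(v,\xi)=\sup_b\hat u_i^a(v,b,\opp)-\hat u^a_i(v,b_i(v),\opp),
\]
and let $\widehat\Reg_i=\hat\E g$. This quantity depends on $F$ only through the samples.

\begin{corollary}\label{cor:eq}
Under the conditions of Theorem~\ref{thm:main}, with probability at least $1-\delta$, every monotone profile satisfies $|\widehat\Reg_i-\Reg_i|\le3\eps$ for all $i$. Thus the test $\max_i\widehat\Reg_i\le\eps'+3\eps$ accepts every monotone $\eps'$-equilibrium, and every monotone profile it accepts is an $(\eps'+6\eps)$-equilibrium.
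\end{corollary}

\begin{proof}
By \eqref{eq:keyed}, $|\E g-\Reg_i|\le2\eps$. Write $g=g_1-g_2+g_3$, where $g_1$ is the supremum in the definition of $g$, $g_2$ is $v$ times the estimated winning probability of $b_i(v)$, and $g_3$ is the estimated payment. Each of the three takes values in $[0,1]$ and is nondecreasing on each bin. So \eqref{eq:keys} gives $|\E g-\hat\E g|\le3\alpha\le\eps$.
\end{proof}

\subsection{Lower Bound of Sample Complexity}

In this subsection $n\ge2$ and $\Delta\ge0$ are arbitrary, $\delta\le1/300$, and $\eps$ is below a small absolute constant.

\begin{thm}\label{thm:lower}
Any algorithm that $(\eps,\delta)$-learns the utilities for all affiliated priors with $\Delta(F)\le\Delta$ needs
\[
m\ge c\left(\frac{(1+\Delta)\,n\,\ell^{3/2}}{\eps^2}+\frac{\Delta}{\eps^3}+\frac{\ln(1/\delta)}{\eps^2}\right).
\]
\end{thm}

Theorem~\ref{thm:main} uses the fact that all types of a bidder face the same opposing strategies, as they do in the auction. The next result shows that this fact cannot be dispensed with.

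\begin{prop}\label{prop:strong}
If the supremum over monotone $\opp$ is moved inside the expectation in \eqref{eq:learn}, the sample complexity for priors with $\Delta(F)\le\Delta$ becomes
\[
\Theta\left(\frac{n+\ln(1/\delta)}{\eps^2}+\frac{n\Delta}{\eps^3}\right).
\]
\end{prop}

Both results are proved in Appendix~\ref{app:lower}. The hard priors hide one bit for each opponent, each value of that opponent, and each value of the bidder. An opponent's monotone strategy selects a staircase in her two-dimensional array of bits. The learner's worst error is therefore governed by the largest sum of random signs under a staircase, which is the quantity studied in up-right matching.

\section{Auctions with Affiliated Values}\label{sec:aff}

Monotone strategies are especially natural under affiliation: for affiliated priors with a positive density on $[0,1]^n$, the first price auction has a monotone equilibrium \citep{RZ04}. However, letting $\Delta\to\infty$ in Theorem~\ref{thm:lower} shows that no finite number of samples learns the utilities for all affiliated priors, even with two bidders.

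The obstacle disappears if we evaluate only finitely many bids. We say that an algorithm learns the utilities \emph{on $\cK\subseteq[0,1]$} if Definition~\ref{def:learn} holds with $b$ restricted to $\cK$. The opponents' bids remain unrestricted.

\begin{thm}\label{thm:aff}
Let $|\cK|=K$ and $B=\lceil7K/\eps\rceil$. Then $\Bin_B$ $(\eps,\delta)$-learns the utilities on $\cK$ for all affiliated priors from
\[
O\left(\frac{Kn}{\eps^2}+\frac K{\eps^3}+\frac{\ln(1/\delta)}{\eps^2}\right)
\]
samples. If $\cK\subset(0,1/4]$, and $\eps,\delta$ are as in Theorem~\ref{thm:lower}, every algorithm needs this many samples up to a constant factor.
\end{thm}

\begin{proof}
The lower bound is in Appendix~\ref{app:aff}. For the upper bound we make two changes to the proof of Theorem~\ref{thm:main}.

\emph{Bias.} Under affiliation, the conditional expectation of an increasing function of $\bm v_{-i}$ is increasing in $v_i$ \citep[Theorem~5]{MW82}. So $v\mapsto F^v(O(b))$ is nonincreasing for each $b$, and its oscillations over the bins sum to at most $1$. In Step~3, replace $D_a$ by the sum over $b\in\cK$ of these oscillations on bin $a$. Then $\frac1B\sum_aD_a\le K/B\le\alpha$.

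\emph{Fluctuation.} Only nested tuples whose members come from a chain $A_1\subseteq\dots\subseteq A_K$ now occur. Let $S_K$ be the supremum in Lemma~\ref{lem:key} restricted to these tuples. By symmetrization, $\E S_K$ is at most twice the Rademacher average of the functions $(a,y)\mapsto\varsigma_a\mathbf 1[y\in O_a]$, where $\varsigma\in\{\pm1\}^B$.

Fix the draws and $\eta\in(0,1]$, and apply Lemma~\ref{lem:chains} to $\nu=\frac1B\sum_a\hat P_a$ with accuracy $\eta/K$. Suppose that the chains of two tuples lie in one cell, and that the tuples have the same integers $\lfloor\hat P_a(O_a)/\eta\rfloor$. Then \eqref{eq:nested} gives
\[
\frac1B\sum_a\hat P_a(O_a\sd O'_a)\le\eta+\frac2B\sum_a\sum_t\hat P_a(A_t\sd A'_t)\le3\eta.
\]
So the functions have an empirical $L^2$-net of radius $\sqrt{3\eta}$ and log-size at most $C(nK+B)\ln(2/\eta)$. Dudley's entropy integral gives $\E S_K\le C\sqrt{(nK+B)/M}\le\alpha$. The rest of the proof is unchanged.
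\end{proof}

Rounding bids turns this into a statement about the auction with real bids.

\begin{corollary}
Let $\cK$ consist of the multiples of $1/\lceil1/\eps\rceil$ in $[0,1]$. Given $O(n/\eps^3+1/\eps^4+\ln(1/\delta)/\eps^2)$ samples from any affiliated prior, the following hold with probability at least $1-\delta$. Regret is measured against all real bids.
\begin{enumerate}
\item Against every monotone $\opp$, choosing at each value the bid in $\cK$ with the highest estimated utility has regret at most $3\eps$.
\item Every monotone profile with bids in $\cK$ satisfies $|\widehat\Reg_i-\Reg_i|\le4\eps$, where the supremum in $\widehat\Reg_i$ is taken over $\cK$.
\end{enumerate}
\end{corollary}

\begin{proof}
A bid above one's value is no better than bidding $0$. Rounding any other bid up to $\cK$ does not lower its winning probability, and lowers its utility by at most $\eps$. So the best bid in $\cK$ is within $\eps$ of the supremum over real bids. Part~1 now follows from Theorem~\ref{thm:aff}, and part~2 from the proof of Corollary~\ref{cor:eq}.
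\end{proof}

\section{Conclusion}

Utility learning in first price and all pay auctions does not require independent values. It is enough that beliefs travel a bounded distance, or that values are affiliated and finitely many bids are evaluated. In both cases the $\eps^{-3}$ cost of tracking a changing belief is not multiplied by the number of bidders.

The power of $\ell$ in the sample complexity lies between $3/2$ and $2$, and we do not know its value. Also, our estimator takes polynomial time per query, but we give no efficient way to search for a profile that passes the equilibrium test.

\appendix

\section{Missing Proofs from Section~\ref{sec:prelim}}\label{app:prelim}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
For part~1, let $Z$ be the state. The distance between the beliefs at $v$ and $v'$ is at most the distance between the posteriors of $Z$. This is at most $\sum_{z<q}|\Pr[Z\le z\mid v]-\Pr[Z\le z\mid v']|$. Along an increasing sequence of values, each of these $q-1$ terms telescopes to at most $1$.

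For the other parts, suppose $dP'\propto e^g\,dP$ and $\sup g-\inf g\le w$. Then $\TV(P,P')\le w/4$. Indeed, along the path $dP_\theta\propto e^{\theta g}dP$, every event $A$ satisfies $|\frac{d}{d\theta}P_\theta(A)|=|\mathrm{Cov}_{P_\theta}(\mathbf 1_A,g)|\le\frac12\cdot\frac w2$.

In part~2, the beliefs at $v<v'$ are related in this way by $g(y)=(v'-v)\sum_{j\ne i}J_{ij}y_j$. So we may take $w=(v'-v)\sum_{j\ne i}|J_{ij}|$. In part~3, $g(y)=\ln(f(v',y)/f(v,y))$ is nondecreasing by affiliation, so we may take $w=g(\overline{\bm v}_{-i})-g(\underline{\bm v}_{-i})$. In both cases the bounds telescope.
\end{proof}

\section{Missing Proofs from Section~\ref{sec:main}}

\subsection{Upper Bound: Proof of Lemma~\ref{lem:chains}}\label{app:chains}

By repeating the last set we may assume $K=2^q-1$; this at most doubles $K$. Let $A_0=\tilde A_0=\emptyset$, and let $A_{2^q}=\tilde A_{2^q}$ be the whole space. The \emph{height} of $t\in[K]$ is the largest $h$ such that $2^h$ divides $t$. In order of decreasing height, we construct sets $\tilde A_t$ with
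\[
\nu(A_t\sd\tilde A_t)\le\eta_h:=\eta\,4^{-h}/2 .
\]

Let $t$ have height $h$, and put $t^\pm=t\pm2^h$. The sets $\tilde A_{t^\pm}$ are already defined, each with error at most $\eta_h/4$. Let $W_t=\tilde A_{t^+}\setminus\tilde A_{t^-}$. By Theorem~\ref{thm:vc}(i), $\cO$ has an $(\eta_h/2)$-net for the measure $\nu$ restricted to $W_t$, of size at most $(C(1+\nu(W_t)/\eta_h))^d$. Fix one such net, depending only on $W_t$ and $h$. Choose its member $O$ nearest to $A_t$, and set
\[
\tilde A_t=\tilde A_{t^-}\cup(O\cap W_t).
\]
Inside $W_t$ the error is at most $\eta_h/2$. Since $A_{t^-}\subseteq A_t\subseteq A_{t^+}$, a point of $A_t\sd\tilde A_t$ outside $W_t$ lies in $\tilde A_{t^-}\setminus A_{t^-}$ or in $A_{t^+}\setminus\tilde A_{t^+}$. The total error is therefore at most $\eta_h$.

Put two chains in one cell if they produce the same list $(\tilde A_t)_t$. Their $t$-th sets are then within $\nu$-distance $\eta$. It remains to count the lists.

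There are $K_h=2^{q-h-1}$ indices of height $h$, and for these the sets $A_{t^+}\setminus A_{t^-}$ are disjoint. So their masses $\nu(W_t)$ sum to at most $\kappa+K_h\eta_h/2$. By concavity of the logarithm, the logarithms of the sizes of all nets used for one chain sum to at most
\[
\sum_{h<q}dK_h\ln\Big(C\Big(2+\frac{\kappa}{K_h\eta_h}\Big)\Big)
\le\sum_{h<q}dK_h\ln\Big(C8^h\Big(2+\frac\kappa{K\eta}\Big)\Big)
\le CdK\ln\Big(2+\frac{\kappa}{K\eta}\Big)=:\Lambda .
\]
Now run the construction with each net member chosen uniformly at random. Every list that comes from a chain is produced with probability at least $e^{-\Lambda}$. Hence there are at most $e^\Lambda$ such lists. \qed

\subsection{Lower Bound: Proofs of Theorem~\ref{thm:lower} and Proposition~\ref{prop:strong}}\label{app:lower}

We follow the hypercube method of \citet{Assouad83}. Fix positive integers $R,Q,L$ and $N\le n-1$, and numbers $\lambda\in[0,1/3]$ and $\gamma\in(0,1]$, such that
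\begin{equation}\label{eq:admissible}
Q=1\qquad\text{or}\qquad\gamma\le\frac{\lambda}{2QL}.
\end{equation}
For $\sigma\in\{0,1\}^{[R]\times[N]\times[Q]\times[L]}$, define the rates
\[
h_{rjal}=\frac1{NL}\Big(e^{\lambda al/(QL)}+\gamma\sigma_{rjal}\Big).
\]
The prior $F_\sigma$ is generated as follows.
\begin{itemize}
\item Draw a \emph{block} $r\in[R]$ and an index $a\in[Q]$ uniformly. Bidder $n$ has type $(r,a)$.
\item For each $j\in[N]$, draw independent Poisson variables with means $h_{rja1},\dots,h_{rjaL}$. Let $y_j$ be the largest $l$ whose variable is nonzero, or $0$ if there is none. Bidder $j$ has type $(r,y_j)$.
\item Each bidder's types are mapped, in lexicographic order, to increasing values in $[3/4,1]$. Any remaining bidders always have value $0$ and bid $0$.
\end{itemize}

\begin{claim}\label{cl:valid}
$F_\sigma$ is affiliated, and $\Delta(F_\sigma)\le R-1+3\lambda R$.
\end{claim}

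\begin{proof}
Value vectors from different blocks are ordered coordinatewise, so they satisfy the affiliation inequality with equality. Passing from one block to the next adds at most $1$ to a belief length. It is therefore enough to show that each block is affiliated and has belief length at most $3\lambda$. If $Q=1$, a block is a product distribution. So assume $\gamma\le\lambda/(2QL)$.

Fix $r$ and $j$. Write $h_l(a)=h_{rjal}$ and $p(l\mid a)=\Pr[y_j=l\mid r,a]$. We have $\ln(NLh_l(a))-\lambda al/(QL)\in[0,\gamma]$. Hence both $h_l(a)$ and $h_{l+1}(a)/h_l(a)$ are nondecreasing in $a$. Moreover $p(1\mid a)/p(0\mid a)=e^{h_1}-1$, and for $l\ge1$,
\[
\frac{p(l+1\mid a)}{p(l\mid a)}=\frac{h_{l+1}}{h_l}\cdot\frac{e^{h_{l+1}}-1}{h_{l+1}}\cdot\frac{h_l}{1-e^{-h_l}} .
\]
All these factors are nondecreasing in $a$. So each kernel $p$ is log-supermodular, and so is their product over $j$. This is affiliation.

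For bidder $n$, couple the Poisson variables at $a$ and $a+1$ monotonically. The two beliefs differ by at most the total increase in the rates. Summed over $a$, this is at most $e^\lambda-1+\gamma\le3\lambda$. For bidder $j\le N$, Proposition~\ref{prop:examples}(3) bounds the length by
\[
\frac14\ln\frac{p(L\mid Q)\,p(0\mid1)}{p(L\mid1)\,p(0\mid Q)}
\le\frac14\Big(\ln\frac{h_L(Q)}{h_L(1)}+\sum_l\big(h_l(Q)-h_l(1)\big)\Big)\le\frac{\lambda+\gamma+3\lambda}4\le3\lambda.\qedhere
\]
\end{proof}

A \emph{pattern} $t$ is a list of nondecreasing maps $t_j:[Q]\to\{0,\dots,L\}$, one for each $j\in[N]$. On real arrays $z$ indexed like $\sigma$, define the seminorm
\begin{equation}\label{eq:norm}
\|z\|=\frac1{RQNL}\sum_r\max_t\sum_a\Big|\sum_j\sum_{l>t_j(a)}z_{rjal}\Big| .
\end{equation}
Let $\rho$ be an array of independent uniform signs.

\begin{lemma}\label{lem:assouad}
If $\gamma\E\|\rho\|\ge700\eps$, then $(\eps,1/300)$-learning the utilities for the priors $F_\sigma$ requires $m>RQNL/(2\gamma^2)$.
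\end{lemma}

\begin{proof}
\emph{Separation.} Choose a pattern for each block. Give the types of bidder $n$ strictly increasing bids $\beta_{r,a}\in(0,1/4]$. Let type $(r,l)$ of bidder $j$ bid just above $\beta_{r,a}$ for the largest $a$ with $t_j(a)<l$, or just below $\beta_{r,1}$ if there is no such $a$. These strategies are monotone. Type $(r,a)$ wins exactly when $y_j\le t_j(a)$ for all $j$, which has probability
\[
\exp\Big(-\sum_j\sum_{l>t_j(a)}h_{rjal}\Big).
\]
The sum in the exponent is less than $3$. In both formats the utility is affine in the winning probability, with slope at least $1/2$. So for any $\sigma,\sigma'$, some choice of patterns makes the utilities under $F_\sigma$ and $F_{\sigma'}$ differ by at least $\gamma\|\sigma-\sigma'\|/(2e^3)$ on average over bidder $n$'s type. That type has the same law under both priors. Hence, if one output of the learner is $\eps$-accurate for both, then
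\begin{equation}\label{eq:sep}
\gamma\|\sigma-\sigma'\|\le82\eps .
\end{equation}

\emph{Information.} Suppose $m\le RQNL/(2\gamma^2)$. Draw $\sigma$ uniformly and draw the samples from $F_\sigma$. Then draw $\sigma'$ afresh from the posterior given the samples. The output is accurate for each of $\sigma,\sigma'$ with probability at least $1-1/300$. So \eqref{eq:sep} fails with probability at most $1/150$.

The KL divergence between Poisson laws with means $h,h'$ is at most $(h-h')^2/h'$. Flipping one bit $\sigma_\omega$ therefore changes the law of one sample by KL divergence at most $\gamma^2/(RQNL)$. By Pinsker's inequality and convexity, the laws of the data given $\sigma_\omega=0$ and given $\sigma_\omega=1$ are within total variation distance $1/2$. If $q_\omega$ is the posterior mean of $\sigma_\omega$, it follows that
\[
\Pr[\sigma_\omega\ne\sigma'_\omega]=\E[2q_\omega(1-q_\omega)]\ge\E\min\{q_\omega,1-q_\omega\}\ge1/4 .
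\]

The likelihood is a product of factors that each involve one bit, so the posterior is a product distribution. Given the data, the entries of $\sigma-\sigma'$ are thus independent and symmetric. Consequently $X=\|\sigma-\sigma'\|$ has the law of $\|(\zeta_\omega\rho_\omega)_\omega\|$, where $\zeta_\omega=|\sigma_\omega-\sigma'_\omega|$ and $\rho$ is independent of $\zeta$.

Jensen's inequality over $\zeta$ and the contraction principle give $\E X\ge\frac14\E\|\rho\|$. Contraction also gives $\E X^2\le\E\|\rho\|^2$. The Khinchin--Kahane inequality \citep{LO94} states that $\E\|\rho\|^2\le2(\E\|\rho\|)^2$ for every seminorm. By the Paley--Zygmund inequality, $X\ge\frac18\E\|\rho\|$ with probability at least $1/128$. On this event $\gamma X\ge87.5\eps$, so \eqref{eq:sep} fails. Since $1/128>1/150$, this is a contradiction.
\end{proof}

The logarithmic factor comes from the following theorem, which we state in the dual form given by Hall's theorem.

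\begin{thm}[\citealp{Shor86,LS89}]\label{thm:ls}
Give $k\ge2$ independent uniform points of $[0,1]^2$ independent uniform signs. The maximum, over downward closed sets, of the sum of the signs in the set has expectation $\Theta(\sqrt k\ln^{3/4}k)$.
\end{thm}

\begin{claim}\label{cl:grid}
For $L\ge2$, let $\Phi(L)$ be the expected maximum, over downward closed subsets of $[L]^2$, of the sum of independent uniform signs placed on $[L]^2$. Then $\Phi(L)\ge cL\ln^{3/4}L$.
\end{claim}

\begin{proof}
Let $\Psi(\mu)$ be the expectation in Theorem~\ref{thm:ls} when the number of points is Poisson with mean $\mu$. Conditioning on that number gives $\Psi(\mu)\le C\sqrt\mu\ln^{3/4}(2+\mu)$ for all $\mu>0$, and $\Psi(L^2)\ge cL\ln^{3/4}L$. By Jensen's inequality, deleting points independently of their signs cannot increase such an expected maximum.

Take $\mu=L^2$, cut the square into $L^2$ equal cells, and number the points in each cell at random. \emph{Layer $k$} consists of the points numbered $k$. Let $\psi_k$ be the expected maximum for layer $k$ alone, so that $\Psi(L^2)\le\sum_k\psi_k$. We bound $\psi_k$ in two ways.

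First, a downward closed set contains a downward closed family of cells. It meets at most $2L$ other cells, one on each diagonal. A layer has at most one point per cell, so $\psi_k\le\Phi(L)+2L$.

Second, each cell independently holds a point of layer $k$ with some probability $p_k\le\min\{1/k!,\,1-1/e\}$. So the layer can be obtained by deleting points from a Poisson process with mean $-\ln(1-p_k)\le2/k!$ per cell. Hence $\psi_k\le CL\ln^{3/4}L/\sqrt{k!}$.

For a large absolute constant $k_0$, the layers beyond $k_0$ therefore contribute at most $\Psi(L^2)/2$. It follows that $k_0(\Phi(L)+2L)\ge\Psi(L^2)/2$. This proves the claim for large $L$. For bounded $L$ it holds because $\Phi(L)>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\lambda=\min\{1,\Delta\}/3$ and $R=\max\{1,\lfloor\Delta/2\rfloor\}$. By Claim~\ref{cl:valid}, the priors are affiliated and have belief length at most $\Delta$. Also $R=\Theta(1+\Delta)$ and $R\lambda=\Theta(\Delta)$. We apply Lemma~\ref{lem:assouad} three times.
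\begin{enumerate}
\item Take $N=n-1$, $Q=L=1$ and $\gamma=1400\eps$. Selecting the opponents whose sign is positive shows that $\E\|\rho\|\ge1/2$. Hence $m\ge c(1+\Delta)n/\eps^2$.

\item Take $N=L=1$, $\gamma=1400\eps$ and $Q=\max\{1,\lfloor\lambda/(2\gamma)\rfloor\}$. The pattern $t_1\equiv0$ gives $\|\rho\|=1$. Hence $m\ge cRQ/\eps^2\ge c\Delta/\eps^3$.

\item Take $N=n-1$ and $Q=L=\lfloor c_1(\lambda/\eps)^{1/3}\rfloor$, for a small constant $c_1$. If $L<2$, then $\ell=O(1)$ and case~1 suffices. Otherwise $\ln L\ge c\ell$. After reflecting one axis, the sets $\{(a,l):l>t_j(a)\}$ are exactly the downward closed subsets of $[L]^2$. Drop the absolute values in \eqref{eq:norm} and optimize each $t_j$ separately. Claim~\ref{cl:grid} gives
\[
\E\|\rho\|\ge\Phi(L)/L^2\ge c\ln^{3/4}L/L .
\]
So the lemma applies with $\gamma=C\eps L/\ln^{3/4}L$, and \eqref{eq:admissible} holds if $c_1$ is small enough. Hence $m\ge cRnL^2/\gamma^2\ge c(1+\Delta)n\ell^{3/2}/\eps^2$.
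\end{enumerate}
Finally, with independent values and one opponent whose value is a coin toss, the learner must estimate the coin's bias to within $O(\eps)$. This takes $\Omega(\ln(1/\delta)/\eps^2)$ samples. The largest of these bounds is at least a constant times their sum.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:strong}]
For the upper bound, repeat the proof of Theorem~\ref{thm:main} with $z_a$ defined by a supremum over all orthants, and $S$ by a supremum over all tuples. Theorem~\ref{thm:vc}(ii) gives $\E S\le C\sqrt{nB/M}$. So $O((nB+\ln(1/\delta))/\eps^2)$ samples suffice.

For the lower bound, each type may now face its own profile. The proof of Lemma~\ref{lem:assouad} therefore holds with the maximum in \eqref{eq:norm} moved inside the sum over $a$. Use the parameters of case~2 above, but with $N=n-1$. Selecting the positive signs for each $(r,a)$ gives $\E\|\rho\|\ge1/2$, and so $m\ge cn\Delta/\eps^3$. The other terms follow from Theorem~\ref{thm:lower}.
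\end{proof}

\section{Missing Proofs from Section~\ref{sec:aff}}\label{app:aff}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:aff}]
Use the construction of Appendix~\ref{app:lower} with $R=K$ and $\lambda=1/3$. Restrict the maximum in \eqref{eq:norm} to patterns in which every $t_j$ is constant. Such patterns need only one bid of bidder $n$ per block. In block $r$ she makes the $r$-th smallest bid in $\cK$. Opponent $j$ bids just above it if $y_j>t_j$, and just below it otherwise. The proof of Lemma~\ref{lem:assouad} thus applies to learning on $\cK$, with the restricted seminorm.

Cases~1 and~2 in the proof of Theorem~\ref{thm:lower} use only constant patterns. They give $m\ge cKn/\eps^2$ and $m\ge cK/\eps^3$. The coin argument gives the remaining term.
\end{proof}

\end{document}
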